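# Eliciting Shortlists for Decision Making: How Many Actions Must Be Put at Risk?

Claude

*Autonomous unpublished manuscript*

A decision maker who consults a single risk-neutral expert can score the advice only against the action that is taken. It can always learn its best action by giving every action positive probability. If its preferences have a subdifferentiable convex representation, one action is enough. We ask how many actions are needed otherwise. For any continuous utility function on lotteries over $m$ outcomes, we show that the answer with $n$ available actions is $\min\{n,\kappa\}$, where $\kappa$ depends only on the preferences. For *tame* utility functions, which include all continuous semialgebraic ones, we characterize when $\kappa$ is finite and prove that it is then at most $m$. A tame decision maker therefore needs to risk either at most $m$ actions or all of them. The bound $m$ is attained, and it fails without tameness. All actions are needed whenever utility is not quasiconvex, and for tame betweenness preferences whose indifference hyperplanes are not parallel.

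Additional Key Words and Phrases: Information elicitation, decision scoring rules, non-expected utility, convexifiability, o-minimality

## 1. INTRODUCTION

A health agency must adopt one of a hundred treatments. Each leads to a cure, a cure with costly complications, or a failure, and only an outside expert knows the probabilities. The agency will observe the result of the treatment it adopts and nothing about the others. It wants to pay the expert so that naming the best treatment is the expert's most profitable course.

Chen et al. [2014] offer the agency two methods. It can elicit a prediction for every treatment, but must then give all hundred some chance of being adopted. Or it can elicit one recommendation and follow it, but this works only if its preferences have a suitable convex representation. An agency that maximizes expected cures per expected dollar generally has no such representation.

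Between these methods is a familiar compromise. The expert supplies a *shortlist*. The agency almost always takes the recommended action on the list, occasionally takes another listed action, and never takes an unlisted one. In this article we ask how short the list can be, if every optimal report must recommend an exactly best action. We assume throughout that the decision maker's preferences have a continuous utility function.

Section 2 reviews the two known methods and gives an example where a list of two succeeds although a recommendation fails. Section 3 introduces the model and shows that each preference has a *shortlist number* $\kappa$, possibly infinite, such that the shortest workable list among $n$ actions has length $\min\{n,\kappa\}$. In particular, if a list of ten works among eleven actions, then it works among a million. Section 4 proves a general lower bound on $\kappa$ and gives a general construction.

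Section 5 combines these into our main result. For tame utility functions, such as continuous ones built from arithmetic, maxima, exponentials, and logarithms, we characterize when $\kappa$ is finite and show that it is then at most the number of outcomes. Our agency, if its utility is tame, needs either a list of at most three treatments or all hundred. We show that the bound is tight for every number of outcomes and that it fails without tameness. We also find that nondegenerate ratios of expectations, like cures per dollar, require all hundred.

*Related Work.* Othman and Sandholm [2010] identified the conflict between scoring predictions and acting on them deterministically. Chen and Kash [2011] and Chen et al. [2014] showed how randomization resolves it, and the latter characterized the preferences that allow a deterministic recommendation. That characterization corresponds to the case $\kappa=1$. Their results on the need for full support concern eliciting a prediction for *every* action, and so do not bound the randomization needed just to find the best one. Oesterheld and Conitzer [2020] characterized proper rules for an expected utility maximizer who follows the recommendation. Hudson [2024] avoided randomization for general preferences by having two or more experts with the same belief compete. We have one expert, and we know of no earlier study of the least list length in this setting.

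The question of which preferences have convex representations goes back to de Finetti [1949] and Fenchel [1953]; see also Kannai [1977] and Connell and Rasmusen [2017]. From this literature we borrow the observation that flat indifference sets that fan out obstruct convexity, and the use of exponential transformations [Avriel 1972]. Our lower bound counts indispensable elements, much as one counts basis elements in LP-type problems [Matoušek et al. 1996], and iterates in the manner of the Cantor–Bendixson derivative.

Elicitation complexity [Lambert et al. 2008] counts the numbers an expert must report, whereas we count the actions a decision maker must risk. The two can differ greatly. Ratios of expectations and expectiles are each elicitable with one number [Gneiting 2011], yet maximizing them can require risking every action.

## 2. PREDICTIONS, RECOMMENDATIONS, AND SHORTLISTS

Let $\Omega$ be a set of $m\ge2$ outcomes and $\Delta\subset\mathbb R^\Omega$ the simplex of lotteries over it. Neighborhoods are relative to $\Delta$. The decision maker has a continuous utility function $u:\Delta\to\mathbb R$, and we write $q\prec p$ when $u(q)<u(p)$. We call $u$ *quasiconvex* if every set $\{u\le t\}$ is convex.

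There is a set $\mathcal A$ of $n$ actions. The expert is risk neutral, and its belief is an arbitrary matrix $Q\in\Delta^{\mathcal A}$, whose row $Q_a$ is the lottery that action $a$ produces. An action is *best* if it maximizes $u(Q_a)$. When $u$ is quasiconvex, no mixture of actions does better than a best action.

Every affine function on $\Delta$ has the form $q\mapsto \ell\cdot q$ with $\ell\in\mathbb R^\Omega$. A vector $\ell$ is a *subgradient* of $g$ at $p$ if $g(q)\ge g(p)+\ell\cdot(q-p)$ for all $q\in\Delta$. A function is *subdifferentiable* if it has a subgradient at every point of $\Delta$, including the boundary. A finite supremum of affine functions on a polytope, meaning one that takes finite values, is continuous [Rockafellar 1970, Theorem 10.2]. In particular, subdifferentiable functions on $\Delta$ are continuous.

*Definition 2.1 (Ranking).* A function $g:\Delta\to\mathbb R$ *ranks* a set $D\subseteq\Delta$ if
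$$g(q)<g(p)\quad\text{whenever } p\in D,\ q\in\Delta,\text{ and } q\prec p.$$
It ranks $D$ *within* a set $U$ if this holds whenever, in addition, $p,q\in U$.

Only the better lottery has to belong to $D$. A function that ranks all of $\Delta$ is a weak utility representation, so the known result on recommendations reads as follows.

THEOREM 2.2 (CHEN ET AL. [2014]). *With at least two actions, a recommendation rule exists if and only if some subdifferentiable convex function ranks $\Delta$.*

Their other method divides the score for each action by the probability of taking it. The same device works on any subset of the actions. If the decision maker draws its action from a distribution $\sigma$ and pays $\ell_a(\omega)/\sigma(a)$ after action $a$ and outcome $\omega$, the expert expects
$$\sum_{a:\,\sigma(a)>0}\ell_a\cdot Q_a. \tag{1}$$
Which expected scores can be offered thus depends only on the support of $\sigma$.

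For an example, let $\Omega=\{+,-\}$, describe a lottery by $y=p(+)-p(-)\in[-1,1]$, and let
$$u(y)=\max\{y,\ \min\{-y,\,3/4\}\}. \tag{2}$$
This decision maker values a predictable outcome of either kind, but caps the value of the second kind.

No continuous convex $g$ ranks even the set $(-3/4,0)\cup(0,1)$. Such a $g$ would be strictly decreasing on $(-3/4,0)$, so convexity would give $g(-1)>g(-3/4)$. But for small $\varepsilon>0$ it would also satisfy $g(-1)<g(3/4+\varepsilon)$ and $g(3/4-2\varepsilon)<g(-3/4+\varepsilon)$. In the limit, $g(-1)\le g(3/4)\le g(-3/4)$, a contradiction.

A list of two succeeds. Given a positive affine function $h$, ask the expert for an action $b$ and a number $v$, and offer the expected score
$$2v\,h(Q_b)-v^2. \tag{3}$$
The expert does best exactly when $b$ maximizes $h(Q_b)$ and $v$ equals the maximum. Adding two such scores, with $h=2+y$ and $h=2-y$, reveals the two extreme actions and their lotteries. One of them is best. This works for every quasiconvex utility on two outcomes. With more outcomes, however, all $n$ rows of $Q$ may be extreme points of their convex hull, and a different idea is needed.

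## 3. A MODEL FOR SHORTLISTS

### 3.1. Shortlist Rules

We place no restriction on what the expert may be asked to report.

*Definition 3.1 (Shortlist Rule).* A *shortlist rule* is a set of reports in which each report $r$ specifies a decision strategy $\sigma_r\in\Delta(\mathcal A)$, a recommended action $a(r)$ in the support of $\sigma_r$, and real scores $S(r,a,\omega)$. The support of $\sigma_r$ is the report's *shortlist*. The *size* of the rule is the length of its longest shortlist.

The expected score of report $r$ under belief $Q$ is
$$\pi(r,Q)=\sum_{a,\omega}\sigma_r(a)\,Q_a(\omega)\,S(r,a,\omega).$$

*Definition 3.2 (Proper Shortlist Rule).* A shortlist rule is *proper* if, for every belief $Q$, some report maximizes $\pi(\cdot,Q)$ and every such *optimal* report recommends a best action.

By Equation (1), a report can be specified by its shortlist, its recommendation, and any affine function of the listed rows. The decision maker is then free to give the recommended action probability as close to one as it likes. A proper rule of size $n$ always exists, since strictly proper scores for all rows reveal $Q$.

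Size is a worst-case measure, but it does not count superfluous reports. If every belief has some optimal report listing at most $k$ actions, then deleting all longer reports leaves a proper rule. So if size $n$ is necessary, every proper rule has a belief at which all optimal reports list all actions.

### 3.2. The Shortlist Number

THEOREM 3.3 (SHORTLIST NUMBER). *For each $u$ there is a number $\kappa(u)\in\{1,2,\dots,\infty\}$ such that, for every $n$, the least size of a proper shortlist rule for $n$ actions is $\min\{n,\kappa(u)\}$.*

PROOF. Suppose a proper rule for $n$ actions has size $k<n$. We show that size at most $k$ is achievable for every set of actions. Let $G(Q)=\max_r\pi(r,Q)$, and for a finite nonempty set $C\subset\Delta$ define
$$F(C)=\max_{Q\in C^{\mathcal A}}G(Q). \tag{4}$$
We claim that
$$Q\in C^{\mathcal A}\text{ and }\pi(r,Q)=F(C)\quad\Longrightarrow\quad u(Q_{a(r)})=\max_{p\in C}u(p). \tag{5}$$
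Given $p\in C$, replace a row of $Q$ that is not on the shortlist of $r$ by $p$, and call the result $Q'$. Then $\pi(r,Q')=F(C)\ge G(Q')$, so $r$ is optimal at $Q'$. Properness gives $u(Q_{a(r)})\ge u(p)$, which proves (5).

Now let $\mathcal B$ be any finite set of actions. A new report consists of an old report $r$ and a map $h:\mathcal A\to\mathcal B$. It lists the image of the old shortlist and recommends $h(a(r))$. Its expected score at $P\in\Delta^{\mathcal B}$ is $\pi(r,(P_{h(a)})_{a\in\mathcal A})$. The maximum of this score is attained and equals $F(C)$, where $C$ is the set of rows of $P$. By (5), the new rule is proper.

Finally, let $k_n\le n$ be the least size for $n$ actions and put $\kappa=\sup_n k_n$. If $k_n<n$, we have just shown that $\kappa=k_n$. Otherwise $k_n=n\le\kappa$. □

Our lower bounds all come from the function $F$.

LEMMA 3.4. *If $\kappa(u)\le k<\infty$, there is a real function $F$ on the finite nonempty subsets of $\Delta$ with the following properties.*

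(i) *$F(C)\le F(C')$ whenever $C$ lies in the convex hull of $C'$.*

(ii) *Every $C$ has a subset $C'$ with $|C'|\le k$ and $F(C')=F(C)$.*

(iii) *$F(C\cup\{p\})>F(C)$ whenever $q\prec p$ for all $q\in C$.*

(iv) *For every $j$, the map $(q_1,\dots,q_j)\mapsto F(\{q_1,\dots,q_j\})$ is convex, subdifferentiable, and continuous.*

PROOF. Define $F$ by (4), using a proper rule of size at most $k$ for $k+1$ actions. Convexity of $G$ gives (i). For (ii), take $Q$ and $r$ attaining $F(C)$ and overwrite each unlisted row with a listed one. If (iii) failed, a pair attaining $F(C)$ would also attain $F(C\cup\{p\})$, contradicting (5). The map in (iv) is a maximum of affine functions, and the maximum is attained at every point. □

## 4. BOUNDING THE SHORTLIST NUMBER

This section bounds $\kappa$ from both sides in terms of the sets that convex functions can rank. Roughly, one place on the list is spent on each layer of lotteries that needs its own convex function.

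### 4.1. When Short Lists Fail

Call $D$ *rankable at* a point $x\in\Delta$ if some subdifferentiable convex function on $\Delta$ ranks $D$ within a neighborhood of $x$.

THEOREM 4.1 (LOWER BOUND). *Let $D_1,\dots,D_k\subseteq\Delta$. Suppose that no subdifferentiable convex function ranks $D_1$, and that for each $j<k$ the set $D_{j+1}$ is not rankable at any point of $D_j$. Then $\kappa(u)>k$.*

PROOF. Assume $\kappa\le k$ and take $F$ from Lemma 3.4. Call $x\in C$ *essential* in $C$ if $F(C\setminus\{x\})<F(C)$. By (i) and (ii), a set has at most $k$ essential elements. For $j=1,\dots,k$ we construct a set $C_j$ of $j+1$ lotteries, all essential, with a unique best element that lies in $D_j$. The set $C_k$ then gives a contradiction.

The function $g(q)=F(\{q\})$ does not rank $D_1$. So there are $q\prec p$ with $p\in D_1$ and $g(q)\ge g(p)$. By (iii), $F(\{q,p\})>g(q)\ge g(p)$, and we take $C_1=\{q,p\}$.

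Suppose $C_j=Y\cup\{x\}$, where $x\in D_j$ is the best element and $j<k$. By continuity, $x$ has a neighborhood $U$ whose lotteries are all strictly better than those of $Y$, and such that each element of $Y$ is essential in $Y\cup\{q,p\}$ for all $q,p\in U$.

The function $g(q)=F(Y\cup\{q\})$ does not rank $D_{j+1}$ within $U$. So there are $q\prec p$ in $U$ with $p\in D_{j+1}$ and $g(q)\ge g(p)$. By (iii),
$$F(Y\cup\{q,p\})>F(Y\cup\{q\})\ge F(Y\cup\{p\}).$$
Thus $q$ and $p$ are essential too, and we take $C_{j+1}=Y\cup\{q,p\}$. □

COROLLARY 4.2. *If $\kappa(u)<\infty$, then $u$ is quasiconvex and every nonempty set $D\subseteq\Delta$ is rankable at one of its points.*

PROOF. A mixture $p$ of two lotteries that is strictly better than both would make (i) and (iii) contradict each other. If $D$ were rankable at none of its points, Theorem 4.1 would apply for every $k$ with $D_1=\dots=D_k=D$. □

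For instance, an agency that wants the probability of a complication to be as close as possible to a target in $(0,1)$ must risk every treatment. Together with Section 2, the corollary also shows that with two outcomes $\kappa$ is always $1$, $2$, or $\infty$.

### 4.2. Constructing Short Lists

THEOREM 4.3 (LAYERED CONSTRUCTION). *Let $\emptyset=\Sigma_0\subseteq\Sigma_1\subseteq\dots\subseteq\Sigma_k=\Delta$ be closed sets. Suppose that, for each $j$, every compact subset of $\Sigma_j\setminus\Sigma_{j-1}$ is ranked by some Lipschitz convex function on $\Delta$. Then $\kappa(u)\le k$.*

In the rule we construct, the expert names $k$ actions in turn and may claim at each stage to have improved on the earlier ones. Stage $j$ makes sure that the best lottery is found if it lies in $\Sigma_j$. The danger is that the expert understates an early claim in order to be paid for improving it later. We cannot always prevent this. Instead we keep the later rewards so small that an understatement is profitable only when the later stage is able to correct it.

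PROOF. Rescale so that $\min u=0$ and $u\le1$, fix $\mathcal A$, and write $T(Q)=\max_a u(Q_a)$. We build rules $M_1,\dots,M_k$ inductively. The reports of $M_j$ form a compact metric space, and $\pi$ is jointly continuous. Each report lists at most $j$ actions and carries a *claim* $t(r)\in[0,1]$ that is lower semicontinuous in $r$. Whenever $r$ is optimal at $Q$, we require the following.

- (S) $u(Q_{a(r)})\ge t(r)$.
- (C) If the row of some best action lies in $\Sigma_j$, then $t(r)\ge T(Q)$.

For $j=k$ these conditions imply properness. We start from a formal rule $M_0$ with a single report, which lists nothing and has score and claim $0$. For $M_0$, condition (C) is vacuous and (S) is not needed. Suppose $M_{j-1}$ is given, and let $G(Q)$ be its maximum expected score.

*Step 1: Stability of the earlier stages.* For each $i\ge1$ there is $\eta_i>0$ such that, in $M_{j-1}$,
$$\pi(r,Q)\ge G(Q)-\eta_i\ \text{ and a best row is within }\eta_i\text{ of }\Sigma_{j-1}\quad\Longrightarrow\quad t(r)>T(Q)-2^{-i}. \tag{6}$$
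Otherwise, take counterexamples with $\eta_i$ tending to zero and pass to a convergent subsequence. In the limit, $r$ is optimal at $Q$ and a best row lies in $\Sigma_{j-1}$. Lower semicontinuity gives $t(r)\le T(Q)-2^{-i}$, contradicting (C). We may assume $1\ge\eta_1\ge\eta_2\ge\cdots$.

*Step 2: The reward for improving on a claim.* The sets
$$E_i=\{p\in\Sigma_j:\operatorname{dist}(p,\Sigma_{j-1})\ge\eta_i\}$$
are compact and increasing, where distance to the empty set is infinite. Choose a convex $g_i$ that ranks $E_i$, shifted and scaled to be $2^{-i}$-Lipschitz with values in $[0,2^{-i}\eta_i]$. For $t\in[0,1]$ define
$$\alpha_i(t)=\sup\{g_i(q):u(q)<t+2^{-i}\},\qquad f_t(q)=\sum_{i\ge1}\max\{g_i(q)-\alpha_i(t),\,0\}.$$
Each $f_t$ is convex and $1$-Lipschitz, takes values in $[0,1]$, and vanishes on $\{u\le t\}$. Each $\alpha_i$ is nondecreasing and lower semicontinuous, and the series converges uniformly. Hence $(r,q)\mapsto f_{t(r)}(q)$ is upper semicontinuous.

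Suppose $u(p)>t$, and let $i^*\ge 1$ be the least index with $t+2^{-i^*}\le u(p)$. The terms with $i<i^*$ vanish on $\{u\le u(p)\}$, so
$$f_t(q)\le\eta_{i^*}\quad\text{whenever }u(q)\le u(p). \tag{7}$$
Moreover,
$$p\in E_{i^*}\text{ and }q\prec p\quad\Longrightarrow\quad f_t(q)<f_t(p). \tag{8}$$
Indeed, for $i\ge i^*$ we have $p\in E_i$ and so $g_i(q)<g_i(p)$. Thus no term is larger at $q$ than at $p$. For $i>i^*$, all lotteries in the compact set $\{u\le t+2^{-i}\}$ are strictly worse than $p$. Therefore $\alpha_i(t)<g_i(p)$, and the $i$th term is strictly larger at $p$.

*Step 3: The new rule.* A report of $M_j$ is a tuple $(r,b,\ell,v)$, where $r$ is a report of $M_{j-1}$, $b\in\mathcal A$, $v\in[0,1]$, and $\ell\in[-3,3]^\Omega$ satisfies $\ell\cdot q\le f_{t(r)}(q)$ for all $q\in\Delta$. The report adds $b$ to the shortlist and has expected score
$$\pi(r,Q)+2v\,\ell\cdot Q_b-v^2.$$
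It recommends $b$ if $v>0$ or $j=1$, and recommends $a(r)$ otherwise. Its claim is
$$t'=\max\big\{t(r),\ \min\{u(q):f_{t(r)}(q)\ge v\}\big\},$$
where the minimum of the empty set is $1$. By the upper semicontinuity in Step 2, the new reports form a compact set and $t'$ is lower semicontinuous.

*Step 4: Incentives.* Let $(r,b,\ell,v)$ be optimal at $Q$, and put $t=t(r)$ and $V=\max_a f_t(Q_a)$. Since $f_t$ is convex and $1$-Lipschitz with values in $[0,1]$, it is touched at every point by an affine minorant with coefficients in $[-3,3]$. The largest extra score available after $r$ is therefore $V^2$. Optimality forces $v=V$, and if $V>0$ it also forces $f_t(Q_b)=V$. The expert could instead have chosen an optimal report of $M_{j-1}$ and $v=0$, so
$$\pi(r,Q)\ge G(Q)-V^2. \tag{9}$$

We verify (S). If $V=0$, then $t'=t$ and $r$ is optimal in $M_{j-1}$. So (S) is inherited, or holds because $t=0$ when $j=1$. If $V>0$, then $f_t(Q_b)=v>0$, which makes $u(Q_b)$ at least as large as both terms defining $t'$.

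We verify (C). Let $p\in\Sigma_j$ be a best row. If $t\ge u(p)$ we are done. Otherwise define $i^*$ as in Step 2. By (7), $V^2\le V\le\eta_{i^*}$. Since $t\le T(Q)-2^{-i^*}$, statements (6) and (9) show that $p$ is farther than $\eta_{i^*}$ from $\Sigma_{j-1}$. Thus $p\in E_{i^*}$. By (8), every $q$ with $f_t(q)\ge v\ge f_t(p)$ has $u(q)\ge u(p)$. Hence $t'\ge T(Q)$. □

## 5. SHORTLISTS FOR TAME PREFERENCES

We call a continuous utility function *tame* if it is definable in an o-minimal expansion of the real field with exponentiation. Continuous semialgebraic functions are tame. By a theorem of Wilkie [1996], so is every continuous function whose graph is described by a first-order formula in real constants, arithmetic, inequalities, and $\exp$.

We use four standard facts [van den Dries 1998, Chapters 1, 3, 4, 6, and 7].

- (T1) Sets described by first-order formulas in definable sets are definable. A definable subset of $\mathbb R$ is a finite union of points and intervals.
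- (T2) A definable family of nonempty sets has a definable selection.
- (T3) A definable map on an interval is $C^2$ outside a finite set.
- (T4) Given a definable map on a nonempty closed definable set $\Sigma$, there is a closed definable $\Sigma'\subset\Sigma$ of smaller dimension such that the map is continuous on $\Sigma\setminus\Sigma'$. If $\Sigma$ has dimension zero, $\Sigma'$ is empty.

### 5.1. Characterizing When Shortlists Help

Our characterization uses two conditions that can be checked one lottery at a time.

*Definition 5.1 (Separated and Supported Lotteries).* A lottery $p$ is *separated* if some $\ell\in\mathbb R^\Omega$ satisfies $\ell\cdot q<\ell\cdot p$ for all $q\prec p$. It is *supported* if $e^{\lambda u}$ has a subgradient at $p$ for some $\lambda>0$.

The first condition says that the subdifferential of Greenberg and Pierskalla [1973] is nonempty. The second says that there are $\lambda>0$ and $c\in\mathbb R^\Omega$ with
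$$c\cdot(q-p)\le\psi_\lambda\big(u(q)-u(p)\big)\ \text{ for all }q\in\Delta,\qquad\text{where }\psi_\lambda(x)=\frac{e^{\lambda x}-1}{\lambda}. \tag{10}$$
For every $x$, $\psi_\lambda(x)$ is nondecreasing in $\lambda$. If one $\lambda$ served for all lotteries, $e^{\lambda u}$ would be convex and a single recommendation would suffice. Here $\lambda$ may depend on $p$ and need not be bounded, even locally.

We check support with the following elementary test, proved in Appendix A.1.

LEMMA 5.2. *Suppose there are $c\in\mathbb R^\Omega$ and $\delta,L>0$ such that $c\cdot(q-p)\le x+Lx^2$ whenever $|x|\le\delta$ and $u(q)\le u(p)+x$. Then $p$ is supported.*

THEOREM 5.3 (SHORTLIST CHARACTERIZATION). *Let $u$ be a tame utility function on lotteries over $m$ outcomes. The following are equivalent.*

(a) *$\kappa(u)<\infty$.*

(b) *Every lottery is separated, and every lottery outside finitely many indifference classes is supported.*

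(c) *$\kappa(u)\le m$.*

*Thus if (b) holds, a list of at most $m$ actions suffices for every $n$. If (b) fails, every proper rule for $n$ actions has size $n$.*

PROOF. Clearly (c) implies (a). We prove the two parts of (b) from (a), and then (c) from (b). Under (a), $u$ is quasiconvex by Corollary 4.2.

*(a) implies separation.* Fix $p$ and let $O=\{q:q\prec p\}$, a convex set that is open in $\Delta$. If $p$ is not in the closure $\bar O$, the separating hyperplane theorem applies. So assume $p\in\bar O$.

Each $x\in\bar O\setminus O$ has $u(x)=u(p)$. Apply Corollary 4.2 to $D=\{x\}$, and let $\ell_x$ be a subgradient at $x$ of the resulting function. Then $\ell_x\cdot(q-x)<0$ for $q\in O$ near $x$. By continuity and convexity, $\ell_x\cdot(q-x)\le0$ on all of $\bar O$.

Now fix $q\in O$, and let $x$ be the first point outside $O$ on the segment from $q$ to $p$. The points just before $x$ lie in $O$, so $\ell_x$ increases strictly along the segment. Since $\ell_x\cdot p\le\ell_x\cdot x$, we must have $x=p$. Thus $\ell_p\cdot q<\ell_p\cdot p$, and $p$ is separated.

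*(a) implies support.* The set of unsupported lotteries is definable. Suppose it meets infinitely many indifference classes. By (T1)–(T3), there is a $C^2$ curve $\gamma$ of unsupported lotteries, defined on an open interval, with $u(\gamma(s))=s$. After shrinking the interval, we may assume that $\gamma$ lies in the relative interior of one face of $\Delta$.

Apply Corollary 4.2 to the image of $\gamma$. We obtain an open subinterval $J$, an open set $U\supseteq\gamma(J)$, and a subdifferentiable convex $g$ that ranks $\gamma(J)$ within $U$. The function $\varphi=g\circ\gamma$ is continuous and strictly increasing on $J$. Comparing $q$ with $\gamma(s')$ and letting $s'$ decrease to $s$ gives
$$g(q)\le\varphi(s)\quad\text{whenever }q\in U,\ s\in J,\text{ and }u(q)\le s. \tag{11}$$

On the relative interior of the face, $g$ is locally a maximum of affine functions with bounded slopes. Since $\gamma$ is $C^2$, $\varphi$ is locally a convex function minus a quadratic. It is therefore locally Lipschitz and has a second-order Taylor expansion almost everywhere. Being strictly increasing, it has such an expansion at some $t\in J$ with $\varphi'(t)>0$.

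Let $p=\gamma(t)$ and let $\ell$ be a subgradient of $g$ at $p$. The function
$$B(s)=\varphi(s)-\varphi(t)-\ell\cdot(\gamma(s)-p)$$
is nonnegative, vanishes at $t$, and has a second-order expansion there. So $B(s)=O((s-t)^2)$.

Fix $\varepsilon\in(0,1)$ so small that $q'=(1-\varepsilon)\gamma(s)+\varepsilon q$ lies in $U$ for all $q\in\Delta$ and all $s$ near $t$. If $u(q)\le s$, then $u(q')\le s$ by quasiconvexity. By (11), $\varphi(t)+\ell\cdot(q'-p)\le\varphi(s)$, which rearranges to $\ell\cdot(q-\gamma(s))\le B(s)/\varepsilon$. Hence
$$\ell\cdot(q-p)\le\varphi(s)-\varphi(t)+(1/\varepsilon-1)B(s)=\varphi'(t)(s-t)+O((s-t)^2),$$
uniformly over $q$ with $u(q)\le s$. Lemma 5.2 with $c=\ell/\varphi'(t)$ shows that $p$ is supported, a contradiction.

*(b) implies (c).* Let $e_1<\dots<e_N$ be the utilities of the exceptional classes. By (T2), there is a definable map $\theta$ that assigns a witness to each lottery:

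- If $u(p)=e_i$, then $\theta(p)=(i,0,\ell(p))$, where $\ell(p)$ shows that $p$ is separated.
- Otherwise $\theta(p)=(0,\lambda(p),c(p))$, where $\lambda(p)$ and $c(p)$ satisfy (10).

Put $\Sigma_m=\Delta$, and obtain $\Sigma_{j-1}$ by applying (T4) to the restriction of $\theta$ to $\Sigma_j$. Once a set is empty, let all subsequent ones be empty. Since $\Delta$ has dimension $m-1$, we have $\Sigma_0=\emptyset$. By Theorem 4.3, it suffices to rank an arbitrary compact $E\subseteq\Sigma_j\setminus\Sigma_{j-1}$ with a Lipschitz convex function.

The map $\theta$ is continuous on $E$, so its first coordinate splits $E$ into compact sets $E^0,E^1,\dots,E^N$. We ignore any that are empty. For $i\ge1$, the function
$$q\mapsto\max_{p\in E^i}\ \ell(p)\cdot(q-p)$$
is negative on $\{u<e_i\}$ and nonnegative on $E^i$, so it ranks $E^i$. For $E^0$, let $\Lambda$ be the maximum of $\lambda(p)$ on $E^0$. By (10), the function
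$$q\mapsto\max_{p\in E^0}\ e^{\Lambda u(p)}\big(1+\Lambda\,c(p)\cdot(q-p)\big)$$
is at most $e^{\Lambda u(q)}$, with equality on $E^0$. So it ranks $E^0$. All of these functions are convex, and they are Lipschitz by compactness.

It remains to combine them. Cutting $E^0$ at the utilities $e_i$ divides $E$ into finitely many compact pieces, each strictly better than the previous one. Suppose $g^-$ ranks a compact set $E^-$ and $g^+$ ranks a compact set $E^+$, where $s=\max_{E^-}u<\min_{E^+}u$. Then
$$\alpha=\max\{g^+(q):u(q)\le s\}<\min_{E^+}g^+.$$
Shift $g^-$ to be positive, and choose $K>0$ so that $K(g^+-\alpha)>\max_\Delta g^-$ on $E^+$. The function $\max\{g^-,K(g^+-\alpha)\}$ then ranks $E^+$. It equals $g^-$ on $\{u\le s\}$, so it also ranks $E^-$. Adding the pieces in increasing order ranks $E$. □

### 5.2. Betweenness Preferences

Many alternatives to expected utility keep its flat indifference sets but let them fan out [Chew 1983; Dekel 1986]. We call $u$ a *betweenness utility* if, for each $t$ strictly between $\min u$ and $\max u$, there is $w_t\in\mathbb R^\Omega$ such that $w_t\cdot q$ and $u(q)-t$ have the same sign for all $q\in\Delta$. For these decision makers, shortlists offer nothing beyond the two known methods.

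COROLLARY 5.4. *A tame betweenness utility has $\kappa=1$ if its indifference sets $\{q\in\Delta:w_t\cdot q=0\}$ are all parallel, and $\kappa=\infty$ otherwise.*

PROOF. If the sets are parallel, a linear function ranks $\Delta$, and the score (3) gives a rule of size one.

Conversely, suppose $\kappa<\infty$. Each of the hyperplanes crosses the interior of $\Delta$. Scaled to unit length, $w_t$ is therefore unique, and so definable. It is also continuous, because any limit of $w_s$ as $s\to t$ has weakly the same signs as $w_t$ on $\Delta$.

For all but finitely many $t$, the derivative $w_t'$ exists and all lotteries of utility $t$ are supported. Take an interior lottery $p$ of utility $t$, and $c$ as in (10). The function $c\cdot(q-p)$ is nonpositive on the indifference set, of which $p$ is a relative interior point. So it vanishes there, and it equals $\alpha\,w_t\cdot q$ on $\Delta$ for some $\alpha$.

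Given an interior lottery $q$ of utility $t$, choose $q_s\to q$ with $w_s\cdot q_s=0$. By (10),
$$\alpha\,(w_t-w_s)\cdot q_s\le\psi_\lambda(s-t).$$
Dividing by $s-t$ and letting $s\to t$ from each side gives $-\alpha\,w_t'\cdot q=1$. Thus $w'_t$ lies in the span of $w_t$ and the all-ones vector $\mathbf 1$. The component of $w_t$ orthogonal to $\mathbf 1$ is nonzero, and we have shown that its direction has derivative zero for all but finitely many $t$. By continuity the direction is constant, so the indifference sets are parallel. □

For a ratio of expectations $u(p)=(b\cdot p)/(c\cdot p)$ with positive costs $c$, we have $w_t=b-tc$. So $\kappa=\infty$ whenever $\mathbf 1$, $b$, and $c$ are linearly independent. For our agency, with $b=(1,1,0)$, this holds as soon as complications change the cost of a cure.

The disappointment averse preferences of Gul [1991] are another example. With prize values $x_\omega$ and $\beta>0$, they maximize an expectile and have
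$$w_t(\omega)=(x_\omega-t)\big(1+\beta\,\mathbb 1[x_\omega<t]\big).$$
If $x_1<t<x_2<x_3$, then $w_t(3)-w_t(2)$ is a nonzero constant while $w_t(2)-w_t(1)$ varies with $t$. So with three distinct prize values, any positive degree of disappointment aversion raises the required list from one action to all of them.

### 5.3. Tightness

Neither the bound nor the tameness assumption in Theorem 5.3 can be dropped in favor of something weaker in the following two respects. The proofs appear in Appendices A.2 and A.3.

THEOREM 5.5 (THE BOUND IS ATTAINED). *For every $m\ge2$ and $1\le k\le m$, some continuous semialgebraic utility function on lotteries over $m$ outcomes has $\kappa=k$.*

PROPOSITION 5.6 (THE BOUND FAILS WITHOUT TAMENESS). *For every finite $k\ge1$, some continuous utility function on lotteries over three outcomes has $\kappa=k$.*

The shortlist numbers of tame preferences over $m$ outcomes are therefore exactly $1,2,\dots,m$, and $\infty$.

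## 6. CONCLUSION

We have studied how many actions a decision maker must be willing to take in order to learn its best action from one expert. If a list ever works while leaving out an action, a list of the same length works however many actions there are. For tame preferences we characterized when this happens and showed that the list then needs no more entries than there are outcomes. Three questions remain.

*Exact Shortlist Numbers.* For general continuous preferences, Theorems 4.1 and 4.3 bound $\kappa$ from both sides, but we have not shown that the bounds meet. For tame preferences, Theorem 5.3 decides whether $\kappa$ is finite but gives no formula for its value.

*Strength of Incentives.* The later stages of our construction may offer very small rewards, and we make no guarantee about the quality of listed actions other than the recommended one. An expert who optimizes only approximately, or a decision maker content with a nearly best action, would call for a quantitative theory.

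*Best Mixtures.* A decision maker whose utility is not quasiconvex may prefer a mixture to every single action. Eliciting the best mixture is a different problem, to which Corollary 4.2 does not apply. With two outcomes, for instance, the two extreme actions always suffice. We do not know how long the list must be with more outcomes.

## APPENDIXES

### A.1. Proof of Lemma 5.2

Shrink $\delta$ so that $\delta\le1/(2L)$. Choose $\lambda\ge2/\delta$ large enough that $\psi_\lambda(\delta)\ge\max_q c\cdot(q-p)$. Given $q$, let $x=u(q)-u(p)$. We check (10) in three cases.

If $x>\delta$, it holds by the choice of $\lambda$.

If $x<-\delta$, the hypothesis at $-\delta$ gives
$$c\cdot(q-p)\le-\delta+L\delta^2\le-\delta/2\le-1/\lambda\le\psi_\lambda(x).$$

If $|x|\le\delta$, we use the inequality $e^z-1-z\ge z^2/(2+|z|)$. This is clear for $z\ge0$, and for $z<0$ it is equivalent to $\tanh(|z|/2)\le|z|/2$. It gives
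$$\psi_\lambda(x)\ge x+\frac{\lambda x^2}{2+\lambda\delta}\ge x+\frac{x^2}{2\delta}\ge x+Lx^2\ge c\cdot(q-p).\qquad\square$$

### A.2. Proof of Theorem 5.5

Expected utility has $\kappa=1$. Splitting an outcome into copies that the decision maker does not distinguish leaves $\kappa$ unchanged: a rule can ignore the distinction, and conversely it can be restricted to beliefs that use only one copy. So it suffices to achieve $\kappa=m$ for each $m\ge2$.

Let $\Omega=\{+,-,1,\dots,m-2\}$, with coordinates $y=p(+)-p(-)$ and $z_i=p(i)$. Define
$$u_\pm=\frac{\pm y+\sum_i z_i^3}{1+\sum_i z_i},\qquad u=\max\{u_+,\ \min\{u_-,\,3/4\}\}.$$
On the edge where all $z_i$ vanish, this is the utility function (2).

*Upper bound.* We verify condition (b) of Theorem 5.3. Fix $p$ and a sign, and put
$$t=u_\pm(p),\qquad W=1+\sum_i z_i\in[1,2],\qquad \Psi=\pm y+\sum_i z_i^3-tW.$$
For $q\in\Delta$, let $\xi=u_\pm(q)-t\in[-2,2]$ and $d_i=z_i(q)-z_i(p)$. We have $\Psi(p)=0$ and $\Psi(q)=\xi W(q)$, and expanding the cubes gives
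$$\nabla\Psi(p)\cdot(q-p)=\xi\,W(q)-\sum_i d_i^2\big(z_i(q)+2z_i(p)\big). \tag{12}$$
When $\xi<0$, the right side is at most $\xi$. So $p$ is separated for $u_\pm$.

Next substitute $W(q)=W(p)+\sum_i d_i$ in (12). If $z_i(p)>0$, then $\xi d_i-2z_i(p)d_i^2\le\xi^2/(8z_i(p))$. If $z_i(p)=0$, then $d_i\ge0$ and $\xi d_i\le2d_i$. Define $c$ by
$$W(p)\,c\cdot(q-p)=\nabla\Psi(p)\cdot(q-p)-2\sum_{i:\,z_i(p)=0}d_i.$$
Then $c\cdot(q-p)\le\xi+L\xi^2$ for some $L>0$ independent of $q$. Also $c\cdot(q-p)\le\xi/2$ when $\xi<0$.

It follows that $c\cdot(q-p)\le x+Lx^2$ for every $x\ge\xi$. If $\xi\ge-1/(2L)$, this is because $x+Lx^2$ is increasing from that point on. Otherwise it is because $\xi/2<-1/(4L)\le x+Lx^2$. So the hypothesis of Lemma 5.2 holds for $u_\pm$.

Now choose the sign of a branch that attains the maximum defining $u(p)$. Then $q\prec p$ implies $u_\pm(q)<u_\pm(p)$, so $p$ is separated for $u$. If $u(p)\ne3/4$, then $u(p)=t$ and $\{u\le t+x\}\subseteq\{u_\pm\le t+x\}$ for small $|x|$, so $p$ is supported. Theorem 5.3 gives $\kappa\le m$.

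*Lower bound.* For $1\le j\le m-1$, let $D_j$ consist of the lotteries with support exactly $\{+,-,1,\dots,j-1\}$ that have either $y>0$, or $y<0$ and $u_-<3/4$. Section 2 showed that no continuous convex function ranks $D_1$. By Theorem 4.1, it remains to show that $D_{j+1}$ is not rankable at any $x\in D_j$, for $j\le m-2$.

Near $x$, the utility $u$ equals one of $u_\pm$. Vary only $y$ and $z=z_j$, holding the other $z_i$ at their values in $x$. On this slice,
$$u=\frac{\pm y+A+z^3}{B+z}$$
for constants $A\ge0$ and $B\ge1$. Let $P(s,z)$ be the point of the slice with utility $s$, given by $\pm y=s(B+z)-A-z^3$. For $s$ near $u(x)$ and small $z>0$, it lies in $D_{j+1}$.

Suppose a subdifferentiable convex $g$ ranks $D_{j+1}$ within a neighborhood of $x$. Then $g(P(s,z))<g(P(s',z'))$ whenever $s<s'$ in this range. By continuity, $g(P(s,z))=\varphi(s)$ does not depend on $z$. The function $\varphi$ is strictly increasing, and it is convex because $P$ is affine in $s$. Choose $t$ at which $\varphi$ has a second-order expansion with $\varphi'(t)>0$.

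A direct calculation shows that the midpoint of $P(t+h,3\varepsilon)$ and $P(t-h,\varepsilon)$ is $P(s,2\varepsilon)$, where
$$s=t+\frac{h\varepsilon-6\varepsilon^3}{B+2\varepsilon}.$$
Take $h=\varepsilon^{3/2}$ and let $\varepsilon\to0$. Then $\varphi(s)-\varphi(t)\sim\varphi'(t)\,\varepsilon^{5/2}/B$. But convexity of $g$ gives
$$\varphi(s)-\varphi(t)\le\tfrac12\big(\varphi(t+h)+\varphi(t-h)\big)-\varphi(t)=O(\varepsilon^3).$$
This is a contradiction, so $\kappa>m-1$. □

### A.3. Proof of Proposition 5.6

Assume $k\ge2$. Let $o$ be the center of the triangle $\Delta$, and let $v_1,\dots,v_k$ be distinct unit vectors parallel to $\Delta$. Choose $\rho>0$ so that the disc of radius $2\rho$ about $o$ lies in the interior of $\Delta$. Choose $0<\varepsilon<\rho$ so that $(\rho+\varepsilon)\,v_i\cdot v_l<\rho$ for all $i\ne l$.

Let $\mu_1,\dots,\mu_k$ be mutually singular atomless measures on $[0,1]$, each with full support and mass $\varepsilon$. Scaled laws of random binary expansions with $k$ different biases will do. Extend $x_i(t)=\rho+\mu_i([0,t])$ to an increasing homeomorphism of $\mathbb R$, and define
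$$u(p)=\max_i\ x_i^{-1}\big(v_i\cdot(p-o)\big).$$
Then $u(o)<0$, and $p_i(t)=o+x_i(t)v_i$ has utility $t$ for $t\in[0,1]$.

The sum of $k$ scores of the form (3), with $h(p)=2+v_i\cdot(p-o)$, reveals a maximizing action and the maximum value in each direction. This identifies a best action among the $k$ named, so $\kappa\le k$.

Suppose $\kappa\le k-1$, and take $F$ from Lemma 3.4. For $j=0,\dots,k$ we find a set $Y$ of $j$ lotteries, a set $I$ of $k-j$ indices, and an open interval $J\subseteq(0,1)$ lying above the utilities of $Y$, with the following property. For every $t\in J$, each element of $Y$ is essential in
$$C(t)=\{o\}\cup Y\cup\{p_i(t):i\in I\}.$$
The case $j=0$ is trivial, and the case $j=k$ contradicts Lemma 3.4(ii).

For the inductive step, let $V(t)=F(C(t))$. If $t<t'$, then $C(t)$ lies in the convex hull of $C(t')$. So $V$ is strictly increasing on $J$ by (i) and (iii).

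Suppose that, for some $i\in I$, the lottery $p_i(t)$ is inessential for all $t\in J$. By (iv), $V(t)$ is then a convex function of the numbers $x_l(t)$ with $l\in I\setminus\{i\}$. This function is locally Lipschitz, because the lotteries involved are interior. The Stieltjes measure $dV$ is therefore absolutely continuous with respect to $\sum_{l\in I\setminus\{i\}}\mu_l$. If this held for every $i\in I$, mutual singularity would force $dV=0$, which is impossible.

Hence some $p_i(t_0)$ is essential in $C(t_0)$. Add it to $Y$, remove $i$ from $I$, and replace $J$ by a short interval just above $t_0$. By continuity of $F$, every element of the enlarged $Y$ remains essential. □
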